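\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Hent}{\mathcal{H}}
\newcommand{\amb}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\EVaR}{\mathrm{EVaR}}

\title{The Price of Caution While Learning:\\ An Exact Exponent for Belief-Dependent Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cautious agent that is still identifying its environment can plan against an adversary whose power depends on the current Bayesian belief. Entropy-scaled Wasserstein balls and nested posterior risk measures both work this way. We determine how much such caution can cost, for every ambiguity rule that satisfies a mild stability condition. With $K$ candidate environments, the worst-case factor by which the agent overpays is $K^{\gamma+o(1)}$, with no restriction on the horizon or the state space. The exponent $\gamma$ is a one-step quantity: the largest reverse Kullback--Leibler distortion that the adversary is allowed per unit of information gained. It follows that, for each affordable exponent, there is a unique most cautious rule. It is a reverse-KL ball whose radius is proportional to the expected \emph{drop} in Shannon entropy. Entropy itself appears at the level of trajectories, where the adversary's reach is asymptotically $\gamma$ times the entropy of the prior. We give a formula for $\gamma$ for all law-invariant coherent risk measures. It is zero only for the expectation, equals $n-1$ for the worst of $n$ posterior draws, and is infinite for CVaR and EVaR. A search example shows that a rectangular model can certify true performance at a positive confidence level only at an unbounded price. Spending an entropy budget once, over the whole trajectory, gives such a certificate at a logarithmic price.
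\end{abstract}

\section{The Problem: Caution That Compounds}

An agent faces one of $K$ environments and does not know which. It holds a belief, updates it as it acts, and wants to be careful while the belief is diffuse. Ganguly and K\v{r}et\'{\i}nsk\'y~\cite{rattl} propose RATTL for this purpose. At each step a fictitious adversary may perturb the predicted transition within a Wasserstein ball of radius $\beta\Hent(b)$, where $\Hent(b)$ is the Shannon entropy of the belief. Bayesian risk MDPs~\cite{lin2022} have the same architecture, with a risk measure of the posterior in place of the ball. The appeal of both is that caution should fade as the agent learns. Ganguly and K\v{r}et\'{\i}nsk\'y argue that entropy is the right control for this, and they ask whether other information measures would serve.

There is a difficulty. Inside the Bellman recursion the adversary chooses the law of the observations, so it also influences the beliefs that set its future power. The true environment may reveal itself quickly while the imagined one keeps the agent ignorant for a long time. The agent may then refuse a task that is easy in \emph{every} candidate environment. Posterior consistency along the real trajectory does not rule this out. We ask: \textbf{how much can a given rule for caution cost, and which rule is the most cautious at a given cost?}

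\paragraph{Contributions.}
(i) We prove that the price of every stable rule is $K^{\gamma+o(1)}$ for an explicit one-step constant $\gamma$, and we deduce the unique largest ambiguity set with a given exponent (\S\ref{sec:theory}). The price is defined without reference to any entropy or divergence, so the shape of this set and its radius are both consequences of the theorem.
(ii) We show that, over whole trajectories, the adversary's reach is asymptotically $\gamma\Hent(b)$ for all priors of large entropy. This singles out Shannon entropy (\S\ref{sec:theory}).
(iii) We compute $\gamma$ for law-invariant coherent risk measures (\S\ref{sec:risk}).
(iv) We give two ways around the polynomial price (\S\ref{sec:theory}), and an example in which every rectangular certificate has unbounded price (\S\ref{sec:example}).

\section{Ambiguity Rules: Distortion per Unit of Information}
\label{sec:setting}

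\paragraph{Setting.}
A \emph{task} has finite sets of states, actions and hidden types $z$, an initial state $s_0$ and a prior $b_0$ on types. Action $a$ in a non-terminal state $s$ costs $c(s,a)\ge0$. It produces an outcome $y\sim P(\cdot\mid s,a,z)$ in a finite alphabet $\Y$, which may depend on $(s,a)$. The next state $s_y$ is determined by $(s,a,y)$. The next belief $b_y$ is given by Bayes' rule, with $b_y=b$ if $y$ has predicted probability zero. We write $G$ for the total cost until a terminal state is reached. The state graph is acyclic, and its depth is arbitrary. Our upper bounds do not depend on the depth, so for cyclic models they apply to every finite-horizon truncation.

The agent's uncertainty about one step is described by the \emph{experiment}
$\xi=\sum_z b(z)\,\delta_{P(\cdot\mid s,a,z)}$,
a finitely supported law on $\Delta(\Y)$. Its mean $\bar\xi$ is the nominal prediction. Writing $D$ for the KL divergence in nats, its information is
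\begin{equation}\label{eq:info}
I(\xi)=\E_{p\sim\xi}D(p\|\bar\xi)=\Hent(b)-\E_{y\sim\bar\xi}\,\Hent(b_y).
\end{equation}

\begin{definition}[Ambiguity rule]
A rule $\amb$ assigns to every experiment $\xi$ and belief $b$ a set $\amb(\xi,b)\subseteq\Delta(\Y)$ that contains $\bar\xi$. Its robust value is zero at terminal states and otherwise satisfies
\begin{equation}\label{eq:bellman}
J^*(s,b)=\min_a\Big[c(s,a)+\sup_{Q\in\amb(\xi,b)}\sum_yQ(y)\,J^*(s_y,b_y)\Big].
\end{equation}
A policy is \emph{robust-optimal} if it always picks a minimizer.
\end{definition}

The rule $\{\bar\xi\}$ gives the Bayes-optimal value $J_0\le J^*$. An \emph{adversary} selects some $Q\in\amb(\xi,b)$ after each history. For a fixed policy it induces a trajectory law $\QQ$. Always selecting $\bar\xi$ induces the true law $\PP$, under which the type is drawn once from the belief. By backward induction, $J^*$ is the minimum over policies of $\sup_{\QQ}\E_{\QQ}G$.

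\begin{definition}[Price]
A task is \emph{normalized} if $J_0(s,b)\le1$ for every state and belief. The price $\Pi_\amb(K)$ is the supremum of $\E_\PP G$ over normalized tasks with at most $K$ types and their robust-optimal policies.
\end{definition}

Normalization only fixes the unit of cost. The price measures what the agent really pays, and it is always at least $1$.

\begin{definition}[Caution exponent]
With $0/0=0$ and $x/0=\infty$ for $x>0$,
\begin{equation}\label{eq:gamma}
\gamma(\amb)=\sup_{\xi,\,b}\ \sup_{Q\in\amb(\xi,b)}\frac{D(\bar\xi\|Q)}{I(\xi)}\in[0,\infty].
\end{equation}
\end{definition}

The nominal law is the \emph{first} argument of the divergence. This is the reverse of the order in the dual of EVaR~\cite{evar}.

\paragraph{Assumptions.}
The upper bounds hold for all rules. The lower bounds need one condition: a distortion that is allowed once remains approximately allowed in similar experiments when the agent is very uncertain. Let $\mathrm{dist}$ be the $1$-Wasserstein distance between experiments on the same alphabet, with total variation as the ground metric.

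\begin{assumption}[Stability]\label{ass:stable}
If an open set $O\subseteq\Delta(\Y)$ meets $\amb(\xi,b)$, then there is $\delta>0$ such that $O$ meets $\amb(\xi',b')$ whenever $\mathrm{dist}(\xi,\xi')\le\delta$ and $\max_zb'(z)\le\delta$. Here $b'$ may be a belief on any finite type set.
\end{assumption}

RATTL is stable, and so are its variants with R\'enyi or Tsallis entropy. In each case, once $\delta$ is small, the radius at $b'$ exceeds the radius at $b$ by a fixed margin. The nested risk rules of \S\ref{sec:risk} are stable too.

\section{Theoretical Guarantees}
\label{sec:theory}

We first ask how far a rule can distort an entire trajectory. Let $R_\amb(b)$ be the supremum of $D(\PP\|\QQ)$ over all tasks with prior $b$, all policies and all adversaries.

\begin{theorem}[Entropy radius]\label{thm:radius}
Let $\gamma=\gamma(\amb)$. If $\gamma<\infty$, then $R_\amb(b)\le\gamma\Hent(b)$ for every $b$. Under Assumption~\ref{ass:stable}, and for any $\gamma\in[0,\infty]$,
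\[
R_\amb(b)/\Hent(b)\longrightarrow\gamma
\]
along every sequence of priors with $\Hent(b)\to\infty$.
\end{theorem}

\begin{proof}
By the chain rule, \eqref{eq:gamma} and \eqref{eq:info},
\begin{equation}\label{eq:chain}
D(\PP\|\QQ)=\E_\PP\sum_tD(\bar\xi_t\|Q_t)\le\gamma\,\E_\PP\sum_t\big(\Hent(b_t)-\Hent(b_{t+1})\big)\le\gamma\Hent(b).
\end{equation}
The matching lower bound is proved in Appendix~\ref{app:radius}.
\end{proof}

Suppose $\gamma<\infty$ and $G\le B$ on every path. Pinsker's inequality, applied to the Bayes-optimal policy, gives a sandwich that needs no identifiability or exploration hypothesis:
\[
J_0(s,b)\ \le\ J^*(s,b)\ \le\ J_0(s,b)+B\sqrt{\gamma\Hent(b)/2}.
\]

\begin{remark}[Why Shannon entropy]
When $0<\gamma<\infty$, no other R\'enyi entropy can replace $\Hent$ in the limit. All of them equal $\ln K$ on uniform priors. Now put half of the mass on one type and spread the rest evenly. Then $\Hent\sim\frac12\ln K$, while the orders below one are $\sim\ln K$ and the orders above one stay bounded. Tsallis entropies of order other than one already fail on uniform priors.
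\end{remark}

Our main result says that the same constant governs the agent's real losses.

\begin{theorem}[Price of caution]\label{thm:price}
Let $\gamma=\gamma(\amb)$. If $\gamma<\infty$, then $\Pi_\amb(K)\le e^2(\gamma\ln K+3)K^\gamma$. Under Assumption~\ref{ass:stable}, and for any $\gamma\in[0,\infty]$,
\[
\lim_{K\to\infty}\frac{\ln\Pi_\amb(K)}{\ln K}=\gamma .
\]
More precisely, let $0<\gamma'<\gamma$ and let $K$ be large. There is a normalized task with at most $K$ types, a uniform prior and $K^{O(1)}$ states in which one policy has expected cost at most $1$ under every type, while the robust-optimal policy pays at least $K^{\gamma'}$ under every type.
\end{theorem}

\begin{proof}[Proof sketch]
By \eqref{eq:chain}, an event that is nearly certain under $\PP$ keeps probability of order at least $K^{-\gamma}$ under $\QQ$. So about $K^\gamma$ attempts suffice to finish the task against any adversary.

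The lower bound is harder. The adversary has power only during informative steps, and repeating an informative experiment normally uses up the entropy in $O(\log K)$ steps. We need its power to last for $K^\gamma$ steps. We therefore split the types into cohorts. A few \emph{working} cohorts hold almost all the posterior mass, and together they present an experiment that nearly attains \eqref{eq:gamma}. The \emph{waiting} cohorts make predictions tilted slightly in the adversary's direction. The adversary's distortions raise their weight, so they take over before the working cohorts are used up. Old cohorts become negligible and are then restored for reuse. This cycle breaks with probability at most $K^{-\gamma+o(1)}$ per round under $\QQ$, although every real type ends it in $O(\log K)$ expected steps. The agent pays a large fee to avoid entering. The full proof is in Appendix~\ref{app:price}.
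\end{proof}

The rejected policy is better under every type, so no attitude to the risk of the unknown type can justify this choice. Since $\gamma(\amb)=0$ only for the rule $\{\bar\xi\}$, every other stable rule has at least a polynomial price. RATTL has $\gamma=\infty$ for every $\beta>0$, because it allows distortion on steps that carry no information. Changing the entropy in its radius does not help.

\begin{corollary}[The most cautious affordable rule]\label{cor:max}
For $0\le\gamma<\infty$, the rule
\begin{equation}\label{eq:maxrule}
\amb_\gamma(\xi,b)=\big\{Q:\ D(\bar\xi\|Q)\le\gamma\,I(\xi)\big\}
\end{equation}
is stable and has price $K^{\gamma+o(1)}$. A stable rule has price at most $K^{\gamma+o(1)}$ if and only if each of its sets is contained in the corresponding set \eqref{eq:maxrule}.
\end{corollary}

\begin{proof}
We have $\gamma(\amb_\gamma)=\gamma$, and $\gamma(\amb)\le\gamma$ means exactly that $\amb\subseteq\amb_\gamma$. By Theorem~\ref{thm:price}, only stability remains. Let $Q\in O\cap\amb_\gamma(\xi,b)$. If $\gamma I(\xi)=0$, then $Q=\bar\xi$, and $\bar\xi'\in O$ for nearby $\xi'$. Otherwise fix $t\in(0,1)$ with $(1-t)Q+t\bar\xi\in O$. The map $p\mapsto D(p\|(1-t)Q+tp)$ is continuous. By convexity, its value at $\bar\xi$ is strictly below $\gamma I(\xi)$. As $I$ is continuous, $(1-t)Q+t\bar\xi'\in O\cap\amb_\gamma(\xi',b')$ for nearby $\xi'$.
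\end{proof}

By \eqref{eq:info}, the radius in \eqref{eq:maxrule} is $\gamma$ times the entropy that the step is expected to remove. The backup over such a ball reduces to a one-dimensional convex program~\cite{vanparys}. The ball can place mass $1-e^{-\gamma I(\xi)}$ on an outcome of nominal probability zero. On informative steps it can therefore represent unforeseen catastrophes, which was the reason for preferring Wasserstein to forward KL in~\cite{rattl}.

There are two ways around Theorem~\ref{thm:price}. The first gives up stability. The second gives up the step-by-step adversary.

\begin{proposition}[Cheaper forms of caution]\label{prop:escape}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Gamma:[0,\infty)\to[0,\infty)$ be nonincreasing, and suppose that $D(\bar\xi\|Q)\le\Gamma(\Hent(b))I(\xi)$ for all $Q\in\amb(\xi,b)$. Then $\Pi_\amb(K)\le(R+3)e^{R+2}$, where $R=\int_0^{\ln K}\Gamma$.
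\item[(b)] Let $\beta>1$, and let $\pi$ minimize the static EVaR
\[
\mathcal E(\pi)=\sup\{\E_\QQ G:\ D(\QQ\|\PP^\pi)\le\beta\Hent(b_0)\}
\]
over deterministic history-dependent policies, where $\QQ$ ranges over all trajectory laws. With prior probability at least $1-1/\beta$, the expected cost of $\pi$ under the true type is at most $\mathcal E(\pi)$. On normalized tasks, $\E_{\PP^\pi}G\le\mathcal E(\pi)\le2\beta\Hent(b_0)+2\ln2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:escape}. In (a), an integrable $\Gamma$ gives a price that is bounded in $K$. Such a rule allows less distortion per unit of information when entropy is high.

\section{From Risk Measures to Exponents}
\label{sec:risk}

A law-invariant coherent risk measure on bounded costs can be written as
\[
\rho(X)=\sup\{\E[wX]:\ \mathrm{law}(w)\in\mathcal W\}.
\]
Here $\mathcal W$ is a nonempty family of laws of nonnegative variables with mean one, and the supremum also ranges over couplings of $w$ with $X$~\cite{kusuoka}. We take this form as the definition. A Bayesian risk MDP~\cite{lin2022} applies $\rho$, under the current posterior, to the expected continuation cost given the type. This is \eqref{eq:bellman} with the rule
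\[
\amb_\rho(\xi,b)=\{\E[wp]:\ p\sim\xi,\ \mathrm{law}(w)\in\mathcal W\}.
\]

\begin{theorem}[Gamma domination]\label{thm:risk}
The rule $\amb_\rho$ is stable. For $0<\gamma<\infty$, we have $\gamma(\amb_\rho)\le\gamma$ if and only if
\begin{equation}\label{eq:mgf}
\E\,e^{tw}\le(1-\gamma t)^{-1/\gamma}\qquad\text{for all }t\in(-\infty,1/\gamma)\text{ and all }\mathrm{law}(w)\in\mathcal W.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
An outcome tilts the posterior by some density $f$. Per unit of nominal probability, it contributes $\E[f\ln f]$ to the information and $x-1-\ln x$ to the distortion, where $x=\E[fw]$. An experiment with one rare outcome isolates any chosen tilt. Legendre duality turns the comparison of these two quantities into \eqref{eq:mgf}. Details are in Appendix~\ref{app:risk}.
\end{proof}

The right side of \eqref{eq:mgf} is the moment generating function of the Gamma law with mean $1$ and variance $\gamma$. Expanding at $t=0$ gives $\gamma(\amb_\rho)\ge\mathrm{Var}(w)$. Letting $t\to-\infty$ shows that $\gamma(\amb_\rho)=\infty$ whenever $\rho$ can ignore a positive fraction of the posterior. Table~\ref{tab:exp} lists examples.

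\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Risk measure on the posterior & Weight $w$ & Exponent $\gamma$\\
\midrule
Expectation & $1$ & $0$\\
$(1-\lambda)\E+\lambda\,\CVaR_{1/2}$, $\lambda<1$ & $1\pm\lambda$, equally likely & between $\lambda^2$ and $\lambda^2/(1-\lambda)$\\
$\int_0^1\CVaR_\alpha\,d\alpha$ & standard exponential & $1$\\
Expected worst of $n$ independent draws & $nU^{n-1}$, $U$ uniform on $[0,1]$ & $n-1$\\
$\CVaR_\alpha$ or $\EVaR_\alpha$, $\alpha<1$ & may have an atom at $0$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Exponents of nested posterior risk, verified in Appendix~\ref{app:risk}. Here $\alpha$ is the tail mass. For the worst of $n$ draws, each extra draw multiplies the price by $K^{1+o(1)}$.}
\label{tab:exp}
\end{table}

\section{Worked Example: The Lost Key}
\label{sec:example}

A key lies in one of $K\ge2$ rooms, and the prior is uniform. The agent chooses once between \textsc{Search} and \textsc{Quit}. A search visits the rooms cyclically for at most $T$ looks. A look in the right room finds the key with probability $1/2$. Each look costs $1/(2K)$, so searching costs at most $1$ in expectation, from any state and wherever the key is. Quitting costs $T/(4K)$.

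Take $K=2$. After unsuccessful looks the belief alternates between $(\frac12,\frac12)$ and $(\frac13,\frac23)$. The worst-of-$n$ adversary lowers the two success probabilities to $q=\frac12(\frac12)^n$ and $q'=\frac12(\frac23)^n$. As $T\to\infty$, the agent expects $(2-q)/(q+q'-qq')$ looks. This is $3.5$, $5.87$ and $9.62$ for $n=1,2,3$. A $\CVaR_{1/3}$ adversary can always put all the weight on the other room. That agent expects all $T$ looks to fail, and it quits.

The same happens to every rectangular model whose value is a certificate. Let $F_t$ be the state in which look $t$ has just succeeded, and let $N_t$ be the state after $t$ failures. Give each $F_t$, and also $N_T$, a final step of cost zero, so that all these states can carry costs.

\begin{proposition}[Rectangular certificates have unbounded price]\label{prop:cert}
Assign an arbitrary nonempty ambiguity set to each history of this task, independently of the costs. Suppose that, for every assignment of nonnegative costs, the initial robust value of \textsc{Search} bounds its true expected cost from above on a set of types of prior mass greater than $1/K$. Then, with the original costs, the agent quits and pays $T/(4K)$.
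\end{proposition}

\begin{proof}
Let $q_t$ be the infimum of the success probabilities allowed at look $t$, and suppose $q_t>0$. Choose $B$ with $(1-q_t)(B+1)\le B$. Charge $B$ at $F_1,\dots,F_{t-1}$, charge $B+1$ at $N_t$, and charge nothing elsewhere. The robust value of \textsc{Search} is at most $B$. Any type other than the room of look $t$ never reaches $F_t$ and reaches $N_t$ with positive probability. Its expected cost therefore exceeds $B$. At most one type is covered, a contradiction. So $q_t=0$ for all $t$, and with the original costs the robust value of \textsc{Search} is $T/(2K)$.
\end{proof}

Since $K$ and $T$ are arbitrary, a certificate of this kind at any positive confidence level has unbounded price. Obtaining a certificate from the robust value is a stated goal of~\cite{rattl}. Proposition~\ref{prop:escape}(b) obtains one at the time of planning, with the same radius $\beta\Hent(b)$ applied once to the trajectory.

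RATTL's own price is infinite for two types and any $\beta>0$, so tuning $\beta$ to $K$ does not help. Let every look succeed with probability $q$ under both types and cost $q$. The belief stays uniform. For small $q$, the ball of radius $\beta\ln2$ contains certain failure. The agent then values the search at $qT$ and accepts a fee of $qT/2$ to quit.

\section{Related Work}

We build on the question and the belief-augmented recursion of Ganguly and K\v{r}et\'{\i}nsk\'y~\cite{rattl,wevar}. Their sandwich compares the robust value with a frozen-radius value and an informed optimum. Rectangular robust MDPs go back to~\cite{iyengar,nilim}, and versions that plan through learning include~\cite{bielecki,lin2022}. Wang and Zhou~\cite{wangzhou} and Song et al.~\cite{song} prove asymptotic expansions and regret bounds for Bayesian risk MDPs. There the posterior is held fixed within each planning problem, so the adversary cannot steer it.

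It is well known that time consistency enlarges ambiguity sets~\cite{epstein}, and total budgets have been proposed as a remedy~\cite{mannor}. Iancu et al.~\cite{iancu} give tight comparisons between static and nested risk on a given scenario tree. Benyamine et al.~\cite{benyamine} characterize the static epistemic risk measures that admit dynamic programming on the original state space. Proposition~\ref{prop:cert} is in this tradition and concerns the percentile criterion~\cite{delage,russel}. Van Parys et al.~\cite{vanparys} prove a different optimality property of reverse-KL balls, for one-shot decisions from independent data.

Several of our tools are borrowed. Telescoping information gain against prior entropy is the method of Russo and Van Roy~\cite{russo}. Lu and Yi~\cite{luyi} use the chain rule to lift reverse-KL balls to trajectories, with a radius linear in the horizon. Proposition~\ref{prop:escape}(b) combines EVaR duality~\cite{evar} with Khasminskii's exponential moment argument, and static EVaR planning is studied in~\cite{hau}. The waiting cohorts resemble the injection of fresh weight in fixed-share prediction~\cite{herbster}. To our knowledge, the exact exponent of Theorem~\ref{thm:price}, the converse in Theorem~\ref{thm:radius} and the criterion \eqref{eq:mgf} are new.

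\section{Limitations, Future Work, and Conclusion}

\paragraph{Limitations.}
(a) \emph{Worst case.} The hard tasks are built for the rule at hand, and structured tasks can be much cheaper.
(b) \emph{Rates.} The upper bounds are explicit. The lower bounds are asymptotic, with constants that depend on the rule.
(c) \emph{Scope.} Theorem~\ref{thm:price} concerns planners that anticipate their own belief updates. It does not cover planners that freeze the belief and replan.
(d) \emph{Correct model.} The price assumes that the true environment is one of the candidates. It does not measure the benefit of caution when all candidates are wrong.

\paragraph{Future work.}
Three questions remain open here: the exact logarithmic factor in Theorem~\ref{thm:price}, the exponent on restricted classes such as conjugate families, and the sharpness of Proposition~\ref{prop:escape}(a).

\paragraph{Conclusion.}
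One number determines the worst-case price exponent of a stable belief-dependent rule: the distortion it permits per unit of information. Shannon entropy is the right measure of an adversary's total reach. A single step can be allowed only a share of that reach, proportional to the entropy the step removes.

\appendix

\section{Full Proof of Theorem~\ref{thm:radius}}
\label{app:radius}

The upper bound is \eqref{eq:chain}, and it settles the case $\gamma(\amb)=0$. Now let $\amb$ be stable, and fix $0<\gamma'<\gamma(\amb)$ and $0<\varepsilon<1/3$. Constants may depend on $\amb,\gamma',\varepsilon$. We use the Donsker--Varadhan formula
\[
D(P\|Q)=\sup_{\varphi:\Y\to\mathbb R}\{\E_P\varphi-\ln\E_Qe^\varphi\}.
\]

\begin{lemma}[A nearly extremal experiment]\label{lem:local}
There are full-support laws $p_1,\dots,p_m$ on a finite alphabet $\Y$, with mean $P$, a function $\varphi:\Y\to\mathbb R$, and $\sigma,\eta\in(0,1)$ with the following properties. Put $\xi^\circ=\frac1m\sum_u\delta_{p_u}$ and
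\[
i(y)=\sigma+\frac1\sigma\ln\Big[\frac1m\sum_u\Big(\frac{p_u(y)}{P(y)}\Big)^{1+\sigma}\Big].
\]
\begin{enumerate}
\item[(a)] $i\ge\sigma$ and $\E_P\varphi>\gamma'\,\E_Pi$.
\item[(b)] Let $\xi'=(1-\eta')\xi^\circ+\eta'\zeta$ for some experiment $\zeta$ and $0\le\eta'\le\eta$, and let $\max b'\le\eta$. Then $\amb(\xi',b')$ contains a law $Q$ with $\E_Qe^\varphi\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $Q\in\amb(\xi,b)$ with $D(\bar\xi\|Q)>\gamma'I(\xi)$. By the variational formula, after adding a constant to $\varphi$, we can arrange
\[
\E_Qe^\varphi<1,\qquad\E_{\bar\xi}\varphi>\gamma'I(\xi).
\]
Apply Assumption~\ref{ass:stable} to $O=\{Q':\E_{Q'}e^\varphi<1\}$ to get $\delta\in(0,1)$. Both sides of the second inequality are continuous in $\xi$, since $I(\xi)=\Hent(\bar\xi)-\E_{p\sim\xi}\Hent(p)$. Experiments of the form $\xi^\circ$, with repetitions allowed, are dense. So some $\xi^\circ$ within distance $\delta/2$ of $\xi$ satisfies that inequality. Then (b) holds with $\eta=\delta/2$, because $\mathrm{dist}(\xi',\xi^\circ)\le\eta'$. Jensen's inequality gives $i\ge\sigma$. Finally, $\E_Pi\to I(\xi^\circ)$ as $\sigma\to0$, so (a) holds for small $\sigma$.
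\end{proof}

\paragraph{Cohorts.}
A \emph{cohort} is a set of $M$ types. Initially every type is \emph{live} and has weight $v=1/M$. One step of the cohort is as follows, with all choices made in a fixed order.
\begin{enumerate}
\item Permanently \emph{freeze} every live type with $v>M^{-\varepsilon}$.
\item Group the live types by weight. In each group, freeze fewer than $m$ further types so that the number left is divisible by $m$.
\item In each group, assign $p_1,\dots,p_m$ to equally many live types. Assign $P$ to all frozen types.
\item On outcome $y$, multiply the weight of a type with law $p$ by $p(y)/P(y)$.
\end{enumerate}
The cohort is \emph{exhausted}, and takes no more steps, once its outcomes satisfy
\[
\sum_ti(y_t)\ge\Lambda:=(1-2\varepsilon)\ln M.
\]

\begin{lemma}[Life of a cohort]\label{lem:cohort}
There is a constant $C_0$ such that the following hold for $M\ge2$, on every outcome sequence, up to and including exhaustion. The weights sum to $1$. Each weight lies in $[M^{-C_0},mM^{-\varepsilon}]$. The total frozen weight is $o(1)$ as $M\to\infty$, uniformly over sequences.
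\end{lemma}

\begin{proof}
Since $\frac1m\sum_up_u(y)/P(y)=1$, the total weight of each group is preserved. Since $i\ge\sigma$, there are at most $n_0=\lceil\Lambda/\sigma\rceil=O(\log M)$ steps. Each multiplier lies between $\min_{u,y}p_u(y)>0$ and $m$, and only weights at most $M^{-\varepsilon}$ ever change. This gives the bounds on individual weights.

The sum of $v^{1+\sigma}$ over live types starts at $M^{-\sigma}$. Freezing can only decrease it, and outcome $y$ multiplies it by at most $e^{\sigma i(y)}$. Before any step it is therefore at most $M^{-\sigma}e^{\sigma\Lambda}=M^{-2\sigma\varepsilon}$. So the types frozen in item~1 have total weight at most $M^{\sigma\varepsilon}M^{-2\sigma\varepsilon}=M^{-\sigma\varepsilon}$.

A live weight is determined by how often the type has met each pair $(u,y)$. Hence there are at most $(n_0+1)^{m|\Y|}$ groups. Frozen weights never change, so their total is at most
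\[
n_0\big(M^{-\sigma\varepsilon}+m(n_0+1)^{m|\Y|}M^{-\varepsilon}\big)=o(1).\qedhere
\]
\end{proof}

\paragraph{Uniform priors.}
Run one cohort until it is exhausted, with the history as the state. The weights are the posterior, and the nominal prediction is always $P$. By Lemma~\ref{lem:cohort}, there is a constant $M_0$ such that Lemma~\ref{lem:local}(b) applies at every step when $M\ge M_0$. The law $Q_t$ that it provides satisfies $D(P\|Q_t)\ge\E_P\varphi\ge\gamma'\E_Pi$. The chain rule and Wald's identity give
\[
D(\PP\|\QQ)\ge\gamma'\,\E_\PP\sum_ti(y_t)\ge\gamma'(1-2\varepsilon)\ln M.
\]

\paragraph{General priors.}
We use the standard decomposition of a law into uniform layers. Number the support so that $b(1)\ge\dots\ge b(K)>0$, and put $b(K+1)=0$. In a first step, type $z$ emits $k\in\{z,\dots,K\}$ with probability $(b(k)-b(k+1))/b(z)$. The adversary plays the nominal law there. The posterior is then uniform on $\{1,\dots,k\}$. If $k\ge M_0$, run a cohort on these types, and otherwise stop. Since $k\ge z$,
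\[
R_\amb(b)\ge\gamma'(1-2\varepsilon)\big(\E_{z\sim b}\ln z-\ln M_0\big).
\]
Gibbs' inequality, against the law proportional to $z^{-1-\varepsilon}$, gives
\[
\Hent(b)\le(1+\varepsilon)\,\E_{z\sim b}\ln z+\ln\sum_{z\ge1}z^{-1-\varepsilon}.
\]
Hence $R_\amb(b)\ge\gamma'\frac{1-2\varepsilon}{1+\varepsilon}\Hent(b)-C$, with $C$ independent of $b$. Let $\Hent(b)\to\infty$, and then let $\varepsilon\to0$ and $\gamma'\to\gamma(\amb)$. \hfill$\square$

\section{Full Proof of Theorem~\ref{thm:price}}
\label{app:price}

\subsection{Upper bound}

\begin{lemma}\label{lem:restart}
In a normalized task, suppose that $D(\PP\|\QQ)\le R$ from every state and belief, for every policy and adversary. Then $J^*\le(R+3)e^{R+2}$ everywhere.
\end{lemma}

\begin{proof}
Fix a Bayes-optimal policy that is a function of $(s,b)$. Let $V$ be the supremum of its expected cost over all starting pairs and adversaries. It is finite because the task is finite and acyclic, and $J^*\le V$.

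Fix a starting pair and an adversary, and let $A=\{G\le R+2\}$. Markov's inequality gives $\PP(A)\ge(R+1)/(R+2)$. Data processing gives
\[
R\ge\PP(A)\ln\frac1{\QQ(A)}-\ln2,
\]
so $\QQ(A)\ge e^{-R-2}$. Each action of the policy costs at most $1$, because $J_0\le1$. Stop at termination, or just after the first step that takes the accumulated cost above $R+2$. The cost so far is at most $R+3$. The remaining cost is zero on $A$, and otherwise its conditional expectation is at most $V$. Hence $V\le R+3+(1-e^{-R-2})V$, which is the claim.
\end{proof}

By \eqref{eq:chain} we may take $R=\gamma\ln K$. The nominal law is always available to the adversary, so a robust-optimal policy has $\E_\PP G\le J^*(s_0,b_0)$. This proves the upper bound. As $\Pi_\amb\ge1$, it also settles the case $\gamma=0$.

\subsection{Lower bound}

Keep $\gamma'$, $\varepsilon$ and the notation of Appendix~\ref{app:radius}.

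\paragraph{Constants.}
Put $g=\gamma'i-\varphi$, so that $\E_Pg<0$. Choose $\theta>0$ so small that $\E_Pe^{\theta g}\le1$ and
\[
x(y):=\theta g(y)-\ln\E_Pe^{\theta g}\le1\quad\text{for all }y.
\]
Then $P^+(y)=P(y)e^{x(y)}$ is a probability law. Since $x\ge\theta g$,
\begin{equation}\label{eq:key}
\varphi\ge\gamma'i-x/\theta.
\end{equation}
Choose $\kappa\in(0,1/4]$ and then an integer $L\ge1$ such that
\begin{equation}\label{eq:kappa}
\frac{e^{1-\kappa L}+5\kappa}{1-e^{-\kappa L}}\le\frac\eta2.
\end{equation}
Let $M$ be large and put
\[
N=\lceil C_1\ln M\rceil,\qquad N'=\lceil C_2\ln M\rceil,\qquad\ell_{\max}=\lfloor M^{\gamma'(1-3\varepsilon)}\rfloor.
\]
Choose $C_1$ and then $C_2$ so that, for large $M$, we have $N>L$ and
\begin{equation}\label{eq:N}
e^{1-N/2}M^{C_0}\le\tfrac12,\qquad e^{1-\kappa N}\le M^{-\gamma'},\qquad e^{(N+1)/\theta-\gamma'\sigma N'}\le M^{-\gamma'}.
\end{equation}

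\paragraph{The process.}
There are $2N$ blocks of $M$ types, with a uniform prior. The process has one \emph{entry} step, followed by \emph{ordinary} steps and \emph{recycling} steps. Ordinary steps have outcomes in $\Y$. The other steps have two outcomes, continue and terminate.

The \emph{score} $X$ is the sum of $x(y)$ over the ordinary steps so far. The \emph{level} $\ell$ is the integer part of the running maximum of $X$. It starts at $0$ and rises by at most one per step. At level $\ell$ the cohorts $j=\ell-N+1,\dots,\ell+N$ are present, and cohort $j$ occupies block $j\bmod2N$. In an ordinary step:
\begin{itemize}
\item a cohort with $j>\ell$ is \emph{waiting}, and all its types use $P^+$;
\item a cohort with $\ell-L<j\le\ell$ is \emph{working}, and takes a cohort step as in Appendix~\ref{app:radius};
\item a cohort with $j\le\ell-L$ is \emph{retired}, and all its types use $P$.
\end{itemize}
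Cohort $j\ge1$ is \emph{launched} when the level reaches $j$. Cohorts $j\le0$ are launched on entry. At launch all types of the cohort are live and have $v=1/M$.

We track weights $\omega(z)$ proportional to the posterior. Initially a type in cohort $j$ has $\omega=e^{\kappa j}/M$ if $j\le0$, and $\omega=e^{-(1-\kappa)j}/M$ if $j>0$. In the entry step, type $z$ continues with probability $M\omega(z)\le1$. This turns the uniform prior into the posterior proportional to $\omega$. An ordinary step multiplies the weight of a type with law $p$ by $p(y)/P(y)$.

After an ordinary step, and before the level is updated, the process terminates in either of two cases:
\begin{itemize}
\item[(F1)] a working cohort is exhausted;
\item[(F2)] $N'$ ordinary steps have passed since the launch of a cohort that is still present.
\end{itemize}
Otherwise the level is updated. If it reaches $\ell_{\max}$, the process terminates. If it rises to some $\ell<\ell_{\max}$, a recycling step turns cohort $\ell-N$ into cohort $\ell+N$. Each type $z$ of that cohort continues with probability
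\[
r_z=\frac{e^{X-(1-\kappa)(\ell+N)}}{M\,\omega(z)},
\]
and its weight is multiplied by $r_z$. All other types continue surely.

\paragraph{Step 1: the process is well defined.}
By induction, the following hold at each ordinary step.
\begin{itemize}
\item[(I1)] Every type of a waiting cohort $j$ has weight $e^{X-(1-\kappa)j}/M$.
\item[(I2)] A launched cohort $j$ has weights $A_jv$. Here $A_j\in[e^{\kappa j},e^{\kappa j+1}]$ is fixed at launch, and the weights $v$ satisfy Lemma~\ref{lem:cohort}.
\end{itemize}
Both hold on entry and are preserved by ordinary steps. When cohort $j\ge1$ is launched, $X\in[j,j+1)$, so (I1) gives (I2). At a recycling step, (I2), $\kappa\le1/4$ and \eqref{eq:N} give
\begin{equation}\label{eq:half}
r_z\le\frac{e^{\ell+1-(1-\kappa)(\ell+N)}}{e^{\kappa(\ell-N)}M^{-C_0}}=e^{1-(1-2\kappa)N}M^{C_0}\le\tfrac12.
\end{equation}
So $r_z$ is a probability, and by its definition the new cohort satisfies (I1).

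By (F2), each level lasts at most $N'$ ordinary steps. As the state we record the level, the kind of the next step, the number of occurrences of each letter in ordinary steps, and the last $N'$ ordinary outcomes, with a mark on those that raised the level. By (F2) this determines $X$ and the whole life of each launched cohort present. It therefore determines all the transition laws. The state graph is acyclic and has $M^{O(1)}$ vertices.

\paragraph{Step 2: every real type finishes quickly.}
Start from any state after entry, at level $\ell$. Apply (F2) to cohort $\ell$ and then to cohort $\ell+N$. Within $2N'$ ordinary steps and $2N+1$ recycling steps, either the process terminates or every block is recycled. Under type $z$, the recycling of its own block terminates the process with probability at least $1/2$, by \eqref{eq:half}. So from every state and under every type, the expected number of remaining steps is at most
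\[
\tau:=1+2(2N'+2N+1)=O(\log M).
\]

\paragraph{Step 3: the adversary keeps its power.}
Consider an ordinary step at level $\ell$, so that $X<\ell+1$. By (I1) and (I2), the total weights of the three kinds of cohort satisfy
\[
\text{working}\ge e^{\kappa\ell}\,\frac{1-e^{-\kappa L}}{1-e^{-\kappa}},\qquad
\text{retired}\le\frac{e^{\kappa(\ell-L)+1}}{1-e^{-\kappa}},\qquad
\text{waiting}\le\frac{e^{\kappa(\ell+1)}}{1-e^{-(1-\kappa)}}\le5e^{\kappa\ell}.
\]
By \eqref{eq:kappa} and $1-e^{-\kappa}\le\kappa$, the retired and waiting cohorts together have posterior mass at most $\eta/2$. For large $M$, Lemma~\ref{lem:cohort} shows that the frozen types of working cohorts have mass at most $\eta/2$. The remaining mass is divided equally among $p_1,\dots,p_m$. Each type has at most a fraction $mM^{-\varepsilon}\le\eta$ of the mass of its own cohort, so $\max b\le\eta$. Lemma~\ref{lem:local}(b) therefore applies.

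Let the adversary play a law $Q$ with $\E_Qe^\varphi\le1$ at every ordinary step, and the nominal law at all other steps. Call the resulting trajectory law $\QQ$.

\paragraph{Step 4: under $\QQ$ the process is long.}
The entry step is passed with probability at least $1/(2N)$, because cohort $0$ continues surely. Condition on passing it.

The launch of cohort $j$ is a stopping time. From then on, $\exp\sum\varphi(y_t)$, with the sum over later ordinary steps, is a nonnegative $\QQ$-supermartingale that starts at $1$. By Ville's maximal inequality, $\sum\varphi(y_t)$ ever reaches a value $h$ with probability at most $e^{-h}$. Also, $X\ge j$ at the launch. This holds for $j\le0$ too.

Suppose cohort $j$ causes (F1). Before the last step the level was at most $j+L-1$, so now $X<j+L+1$. Since the launch, therefore, $\sum x\le L+1$ and $\sum i\ge\Lambda$. By \eqref{eq:key}, $\sum\varphi\ge\gamma'\Lambda-(L+1)/\theta$. This has probability at most
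\[
e^{(L+1)/\theta}M^{-\gamma'(1-2\varepsilon)}.
\]

Suppose cohort $j$ causes (F2). In the same way $\sum x\le N+1$, and $\sum i\ge\sigma N'$. By \eqref{eq:key} and \eqref{eq:N}, this has probability at most $M^{-\gamma'}$.

A recycling step terminates the process with probability at most the posterior mass of the recycled cohort. That mass is at most $A_{\ell-N}/A_\ell\le e^{1-\kappa N}\le M^{-\gamma'}$.

At most $\ell_{\max}+N$ cohorts are launched, and there are at most $\ell_{\max}$ recycling steps. By the union bound, the probability of terminating before level $\ell_{\max}$ is
\[
O\big((\ell_{\max}+N)\,M^{-\gamma'(1-2\varepsilon)}\big)=o(1).
\]
Removing the conditioning, the expected number of steps under $\QQ$ is at least $\ell_{\max}/(4N)$ for large $M$.

\paragraph{Step 5: the decision.}
Charge $1/\tau$ for every step. In the initial state, let the agent either take the entry step or quit at cost $\ell_{\max}/(8N\tau)$. By Step~2 the task is normalized, and entering has expected cost at most $1$ under every type. By Step~4 the robust value of entering is at least twice the cost of quitting. So the robust-optimal policy quits, and under every type it pays
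\[
\frac{\ell_{\max}}{8N\tau}=M^{\gamma'(1-3\varepsilon)-o(1)}.
\]
Given $K$, take the largest $M$ with $2NM\le K$. Then $M=K^{1-o(1)}$. Since $\gamma'<\gamma(\amb)$ and $\varepsilon>0$ were arbitrary, the theorem follows. \hfill$\square$

\section{Full Proof of Proposition~\ref{prop:escape}}
\label{app:escape}

(a) The function $\Phi(h)=\int_0^h\Gamma$ is nonnegative and concave, and $\Gamma(h)$ is a supergradient at $h$. By \eqref{eq:info},
\[
\Gamma(\Hent(b))\,I(\xi)\le\Phi(\Hent(b))-\E_{y\sim\bar\xi}\,\Phi(\Hent(b_y)).
\]
Telescoping as in \eqref{eq:chain} gives $D(\PP\|\QQ)\le\Phi(\ln K)$ from every starting pair. Apply Lemma~\ref{lem:restart}.

(b) Let $\PP_z^\pi$ be the trajectory law under type $z$. Since $b_0(z)\PP^\pi_z\le\PP^\pi$, we have $D(\PP_z^\pi\|\PP^\pi)\le\ln(1/b_0(z))$. The right side has prior mean $\Hent(b_0)$. By Markov's inequality, $\PP_z^\pi$ lies in the ball with prior probability at least $1-1/\beta$. The law $\PP^\pi$ always lies in it.

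For the upper bound, consider a Bayes-optimal policy that is a function of $(s,b)$. Let $\mu<\infty$ be the supremum of $\E_\PP e^{G/2}$ over starting pairs. Let $c_t$ be the cost of step $t$ and let $G_t=\sum_{r\ge t}c_r$. Then
\[
e^{G/2}-1=\sum_t\big(e^{G_t/2}-e^{G_{t+1}/2}\big)\le\sum_t\tfrac12c_t\,e^{G_t/2}.
\]
Conditioning each term on the history before step $t$ and using $J_0\le1$ gives $\mu\le1+\mu/2$. So $\mu\le2$. By Donsker--Varadhan, $\E_\QQ G\le2D(\QQ\|\PP)+2\ln2$ for every $\QQ$. The minimizer $\pi$ does at least as well as this policy. \hfill$\square$

\section{Details for \S\ref{sec:risk}}
\label{app:risk}

\paragraph{Stability.}
The independent coupling shows that $\bar\xi\in\amb_\rho(\xi,b)$. Let $Q=\E[wp]$ with $p\sim\xi$. Glue to $(w,p)$ a variable $p'\sim\xi'$ that is optimally coupled with $p$. Then $Q'=\E[wp']\in\amb_\rho(\xi',b')$. For every $C>0$,
\[
\|Q-Q'\|_{\mathrm{TV}}\le C\,\mathrm{dist}(\xi,\xi')+\E[w\mathbf 1_{w>C}].
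\]
Since $w$ is integrable, Assumption~\ref{ass:stable} follows.

\paragraph{The criterion.}
Put $\chi(x)=x-1-\ln x$, with $\chi(0)=\infty$. Differentiation gives the conjugate pair
\begin{equation}\label{eq:legendre}
\frac{\chi(x)}\gamma=\sup_{t<1/\gamma}\Big\{tx+\frac{\ln(1-\gamma t)}\gamma\Big\},\qquad
-\frac{\ln(1-\gamma t)}\gamma=\sup_{x\ge0}\Big\{tx-\frac{\chi(x)}\gamma\Big\}.
\end{equation}
We show that both conditions in Theorem~\ref{thm:risk} are equivalent to
\begin{equation}\label{eq:tilt}
\chi(\E[fw])\le\gamma\,\E[f\ln f]
\end{equation}
for every $w$ with law in $\mathcal W$ and every finitely valued $f\ge0$ of mean one, under any coupling.

\emph{\eqref{eq:tilt} implies $\gamma(\amb_\rho)\le\gamma$.} Let $Q=\E[wp]$ with $p\sim\xi$. Then $Q$ vanishes wherever $\bar\xi$ does. For the other letters put $f_y=p(y)/\bar\xi(y)$, so that $\E[f_yw]=Q(y)/\bar\xi(y)$. Then
\[
D(\bar\xi\|Q)=\sum_y\bar\xi(y)\,\chi(\E[f_yw])\le\gamma\sum_y\bar\xi(y)\,\E[f_y\ln f_y]=\gamma I(\xi).
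\]

\emph{$\gamma(\amb_\rho)\le\gamma$ implies \eqref{eq:tilt}.} For small $q>0$, take the two-letter experiment with $p(1)=qf$, and let $Q=\E[wp]$. Then $\bar\xi(1)=q$ and $Q(1)=q\,\E[fw]$. As $q\to0$, we have $D(\bar\xi\|Q)/q\to\chi(\E[fw])$ and $I(\xi)/q\to\E[f\ln f]$.

\emph{\eqref{eq:mgf} implies \eqref{eq:tilt}.} Donsker--Varadhan gives $\E[f\ln f]\ge t\,\E[fw]-\ln\E e^{tw}$. Insert \eqref{eq:mgf} and use the first identity in \eqref{eq:legendre}.

\emph{\eqref{eq:tilt} implies \eqref{eq:mgf}.} Let $w_k$ be conditional expectations of $w$ on increasing finite partitions, chosen so that $w_k\to w$ almost surely. For $t<1/\gamma$ put $f=e^{tw_k}/\E e^{tw_k}$. Then $\E[fw]=\E[fw_k]$, so
\[
\ln\E e^{tw_k}=t\,\E[fw]-\E[f\ln f]\le-\frac{\ln(1-\gamma t)}\gamma
\]
by \eqref{eq:tilt} and the second identity in \eqref{eq:legendre}. Fatou's lemma completes the proof. \hfill$\square$

\paragraph{Table~\ref{tab:exp}.}
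Every entry except EVaR is a spectral risk measure. For these, $\mathcal W$ consists of the single law of the spectral weight.

For $w=1\pm\lambda$, the variance gives $\gamma\ge\lambda^2$. For the upper bound put $x=\E[fw]\ge1-\lambda$. Pinsker's inequality gives $\E[f\ln f]\ge(x-1)^2/(2\lambda^2)$. Also $\chi(x)\le(x-1)^2/(2\min(x,1))$. So \eqref{eq:tilt} holds with $\gamma=\lambda^2/(1-\lambda)$.

The measure $\int_0^1\CVaR_\alpha\,d\alpha$ has weight $\int_U^1d\alpha/\alpha=-\ln U$. Its variance is $1$, and \eqref{eq:mgf} holds with equality for $\gamma=1$.

For the worst of $n\ge2$ draws, put $\nu=1/(n-1)$. Then $w=nB$, where $B=U^{n-1}$ has the $\mathrm{Beta}(\nu,1)$ law. Let $Z$ be an independent Gamma variable with shape $\nu+1$ and scale $1$. Then $BZ/\nu$ is Gamma with mean $1$ and variance $n-1$, and $\E[BZ/\nu\mid B]=w$. Jensen's inequality gives \eqref{eq:mgf} with $\gamma=n-1$. Conversely, for large $t$,
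\[
\E e^{-tw}\ge e^{-1}\Pr(w\le1/t)=e^{-1}(nt)^{-1/(n-1)}.
\]
This contradicts \eqref{eq:mgf} for every $\gamma<n-1$.

For $\alpha<1$, the envelopes of $\CVaR_\alpha$ and $\EVaR_\alpha$ both contain the weight that equals $1/\alpha$ with probability $\alpha$ and $0$ otherwise. For this weight $\E e^{tw}\ge1-\alpha$, while the right side of \eqref{eq:mgf} tends to $0$ as $t\to-\infty$.

\end{document}
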